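\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Out}{\mathbf{O}}
\newcommand{\ent}{\mathsf{in}}
\newcommand{\ext}{\mathsf{out}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\title{On poles at the origin and the length of persistently exciting inputs for linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines, up to a polynomial, how long one input must be if its
noise-free response is to identify every discrete-time linear switched system
of a given class. Consider systems with $D\ge2$ modes, $m$ continuous inputs,
dimension at most $n$, and at most $\kappa\le Dn$ poles at the origin, counted
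with algebraic multiplicity over all modes. The shortest such input has length
$\bigl(mD\binom{n+\kappa+1}{n}\bigr)^{\Theta(1)}$. For fixed $D$ and $m$, this is
polynomial in $n$ exactly when $\kappa$ is bounded, and subexponential exactly
when $\kappa=o(n)$. Gaussian white noise with uniformly random switching attains
the upper bound. Neither stability nor reversibility is assumed.
\end{abstract}

\section{Introduction}
The paper studies the length of persistently exciting inputs for
\emph{discrete-time linear switched systems} (DTLSSs). The experimenter
chooses a switching signal and a continuous input, and observes one noise-free
output trajectory. The state is not measured and cannot be reset.

Petreczky and Bako \cite{PB} call an input persistently exciting if the response
to it determines the whole input-output map. Every identification algorithm
needs this property. They prove that each reversible DTLSS, that is, one with
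invertible state matrices, has a finite persistently exciting input. In general
their construction uses the system which is to be identified. They also prove
that infinite noise-like inputs are asymptotically persistently exciting for
all $l_1$-stable systems.

An experimenter needs a finite input, chosen before the system is known. How
long must it be? For a linear system with one input, a length linear in the
dimension is enough \cite{Sontag80}. A switched system, however, can stay silent
until it receives one particular sequence of modes, and then exponential length
is unavoidable. We show that the whole range between polynomial and exponential
length is governed by one invariant, the number of poles at the origin.

\textbf{Contribution of the paper}
Fix the numbers $D\ge2$ of modes and $m$ of continuous inputs. Let $L(n,\kappa)$
be the least length of an input which distinguishes all input-output maps of
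DTLSSs of dimension at most $n$ with at most $\kappa\le Dn$ poles at the origin.
Poles are counted with algebraic multiplicity and summed over the modes. Our
main result is
\[
 L(n,\kappa)=\left(mD\binom{n+\kappa+1}{n}\right)^{\Theta(1)},
\]
with absolute constants in the exponent. The case $\kappa=0$ is that of reversible
systems, and $\kappa=Dn$ is that of all systems.

The upper bound is attained, with high probability, by independent uniform
modes together with independent continuous inputs drawn from a density. The
lower bound holds even for $l_1$-stable systems, and even if feedback and
resets are allowed. For fixed $D$, $m$ and $\kappa$, the random input needs
length $n^{2\kappa+O(1)}$, and the coefficient $2$ is exact. For the best possible
input we show that the coefficient of $\kappa$ lies between $1/2$ and $2$; we do
not determine it. We also give a randomized input design for which a minimal
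realization can be computed in exact arithmetic. Its length, and the number of
operations, are polynomial in $L(n,\kappa)$ and the number of outputs.

The main idea behind the upper bound is to follow a state which is driven by
random switching and has not yet become visible at the output. We order the
directions of the state space by the time which the state spends in them. The
resulting occupation times satisfy a second-order difference inequality, to
which each pole at the origin contributes one term. Pascal's rule solves this
inequality. For the lower bound we build a random maze with at most $\ell$
states which every switching signal crosses with probability $O(1/\ell)$. Two
poles per maze suffice to put such mazes in series.

\textbf{Motivation of the system class}
Sampling an ordinary linear differential equation creates no pole at the
origin. A mode which resets $r$ state variables to zero and leaves the others
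unchanged creates $r$ such poles. A register which delays a scalar signal by
$r$ steps creates $r$ in each mode. Thus $\kappa$ is small for a large sampled
plant with a few resets or short delays. Such a plant is not reversible, and it
need not be stable.

\textbf{Related work}
The closest work is \cite{PB}. For linear systems, inputs which excite a whole
class are given by the fundamental lemma \cite{Willems}, and their dependence
on prior knowledge is studied in \cite{Shakouri}. Generic identification from
one experiment is treated in \cite{Boulle} for linearly parameterized models.
For switched systems with hidden state, error bounds under noise are known
from many trajectories \cite{Sarkar} and from one \cite{Racz}. Both papers
assume stability. The bound of \cite{Racz} contains the inverse probabilities
of mode sequences of length up to about $2n$, and so is exponential in $n$ in
the worst case. We know of no earlier bound in terms of the poles at the origin.

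The proofs draw on several known ideas. Combination locks go back to Moore
\cite{Moore}, and the use of random walks to obtain universal sequences to
\cite{AKLLR}. Escape from subspaces is a classical topic for groups of invertible
matrices, see \cite{BB} and its references. Looking at subspaces of maximal mass
is Furstenberg's idea \cite{Furstenberg}, and we use it in the form of a
Harder--Narasimhan filtration \cite{HN}. The essential additional step is the
treatment of singular matrices. Our dimension count is in the spirit of
\cite{Sontag02}. The mazes were suggested by the towers of double covers formed
by Schreier graphs of Grigorchuk groups, and by their slowly growing inverted
orbits \cite{BE}.

\textbf{Outline of the paper}
\S\ref{sect:switch} defines the system class, and \S\ref{sect:real} recalls the
realization theory we need. \S\ref{sect:main} states the results and derives them
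from three technical statements. These, and the lower bound for random inputs,
are proved in Appendix \ref{sect:proofs}.

\textbf{Notation}
The set of finite words over $Q$ is $Q^*$, the empty word is $\epsilon$, and $|v|$
is the length of $v$. A \emph{sub-word} consists of consecutive letters and may
be empty. For $v=q_1\cdots q_k$ put $A_v=A_{q_k}\cdots A_{q_1}$, and put
$A_\epsilon=I$. The preimage of a subspace $V$ under a possibly singular matrix
$A$ is $A^{-1}V$. Unit vectors are denoted by $e_j$, and $\chi$ is the indicator
function. The letter $c$ denotes a positive absolute constant which may change
between occurrences.

\section{Linear switched systems}
\label{sect:switch}
Throughout, $Q=\{1,\ldots,D\}$ with $D\ge2$, and $m,p\ge1$.

\begin{Definition}
A DTLSS of dimension $n$ is a system
\begin{equation}
\label{eq:sys}
 \Sigma:\qquad x_{t+1}=A_{q_t}x_t+B_{q_t}u_t,\qquad y_t=C_{q_t}x_t,\qquad x_0=0,
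\end{equation}
with $q_t\in Q$, $u_t\in\R^m$, $x_t\in\R^n$ and $y_t\in\R^p$.
\end{Definition}
An \emph{input} of length $T$ is a word $w=(q_0,u_0)\cdots(q_{T-1},u_{T-1})$ over
$\U=Q\times\R^m$. The \emph{input-output map} $f$ of $\Sigma$ sends $w$ to $y_{T-1}$,
and $\Sigma$ is called a \emph{realization} of $f$. We write
$\Out(f,w)=(y_0,\ldots,y_{T-1})$ for the whole response.

\begin{Definition}[Poles at the origin]
The number of poles at the origin of a family $\{A_q\}_{q\in Q}$ of $n\times n$
matrices, or of a DTLSS with these state matrices, is
\[
 \nu=\sum_{q\in Q}\dim\ker A_q^{\,n}.
\]
For $n\ge1$ and $0\le\kappa\le Dn$, let $\Cl(n,\kappa)$ be the set of input-output maps
which have a realization of dimension at most $n$ with $\nu\le\kappa$.
\end{Definition}
A DTLSS is \emph{reversible} if $\nu=0$. It is \emph{$l_1$-stable} if
$\sum_{v\in Q^*}\|A_v\|<\infty$. Adjoining identity blocks to the $A_q$ and zero
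blocks to the $B_q$ and $C_q$ changes neither $f$ nor $\nu$. So we may take the
dimension to be exactly $n$ when convenient.

\section{Overview of realization theory}
\label{sect:real}
The \emph{Markov parameters} of the map $f$ realized by \eqref{eq:sys} are the
matrices $S^f(q'vq)=C_qA_vB_{q'}$, where $q,q'\in Q$ and $v\in Q^*$. They depend only
on $f$, and they determine $f$, since
\begin{equation}
\label{eq:conv}
 y_t=\sum_{k<t}S^f(q_k\cdots q_t)\,u_k .
\end{equation}
The system is \emph{span-reachable} if the columns of all the $A_vB_q$ span
$\R^n$. It is \emph{observable} if the matrices $C_qA_v$ have no common nonzero
kernel vector. A realization of least dimension is called \emph{minimal}.

\begin{Theorem}[\cite{PBS}]
A realization is minimal if and only if it is span-reachable and observable.
Any two minimal realizations of the same map differ by a change of basis.
\end{Theorem}

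Call a subspace \emph{invariant} if every $A_q$ maps it into itself.

\begin{Lemma}
\label{lem:sub}
Restricting to an invariant subspace, or factoring one out, does not increase
$\nu$. Hence a minimal realization of $f\in\Cl(n,\kappa)$ has dimension at most $n$
and $\nu\le\kappa$.
\end{Lemma}
\begin{proof}
The characteristic polynomial of $A_q$ is the product of those of its
restriction and its quotient. A minimal realization arises from any
realization by restricting to the span of the reachable states and then
factoring out the unobservable subspace.
\end{proof}

\section{Main results of the paper}
\label{sect:main}
We use the notion of persistence of excitation from \cite{PB}, with the prior
knowledge made explicit.

\begin{Definition}[Persistence of excitation]
A finite input $w$ is \emph{persistently exciting for $\Cl(n,\kappa)$} if
$\Out(f,w)\ne\Out(g,w)$ for all distinct $f,g\in\Cl(n,\kappa)$. The least length of
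such an input is denoted by $L(n,\kappa)$.
\end{Definition}

\begin{Remark}[Interpretation]
The definition says that the response to $w$ determines all the Markov
parameters of any map known to lie in the class. Thus a lower bound on
$L(n,\kappa)$ applies to every identification algorithm.
\end{Remark}

In the rest of the paper we put
\[
 \beta=\binom{n+\kappa+1}{n}\ \ge\ n+1 .
\]

\begin{Theorem}[Main result]
\label{th:main}
For all $D\ge2$, all $m,p,n\ge1$ and all $0\le\kappa\le Dn$,
\[
 (mD\beta)^{1/52}\ \le\ L(n,\kappa)\ \le\ (mD\beta)^{c}.
\]
For fixed $D$, $m$ and $\kappa$, we have
$L(n,\kappa)=\Omega(n^{\lceil\kappa/2\rceil})$ and $L(n,\kappa)=O(n^{2\kappa+7}\log n)$.
\end{Theorem}
Suppose that $D$ and $m$ are fixed and that $\kappa$ depends on $n$. Then, like
$\beta$, the length $L(n,\kappa)$ is polynomially bounded if and only if $\kappa$ is
bounded, and it is $2^{o(n)}$ if and only if $\kappa=o(n)$. The upper bounds come
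from \S\ref{sect:upper}, and the proof is completed in \S\ref{sect:lower}.

\subsection{Universal persistently exciting inputs}
\label{sect:upper}

\begin{Definition}[White-noise input]
A \emph{white-noise input} is a random input in which all the $q_t$ and $u_t$ are
independent, each $q_t$ is uniform on $Q$, and the $u_t$ have a common density on
$\R^m$.
\end{Definition}

\begin{Theorem}
\label{th:white}
Let $0<\delta<1$. A white-noise input of length
\[
 T\ \ge\ c\,D^3n^4(n+m)\,\beta^2\log(mD\beta/\delta)
\]
is persistently exciting for $\Cl(n,\kappa)$ with probability at least $1-\delta$.
\end{Theorem}

For small $\kappa$ and large $n$, a signal of this length misses almost all mode
sequences of length $n$. We therefore need a much weaker notion of richness than
the occurrence of all short words.

\begin{Definition}[Complete words]
A \emph{representation of type $(N,K)$} is a triple $(\phi,\{A_q\}_{q\in Q},b)$ of a
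row vector, square matrices and a column vector, of dimension at most $N$ and
with $\nu\le K$. It is \emph{nonzero} if $\phi A_vb\ne0$ for some $v\in Q^*$. A word
$z\in Q^*$ \emph{detects} it if $\phi A_vb\ne0$ for some sub-word $v$ of $z$. The word
$z$ is \emph{complete} for $(n,\kappa)$ if it detects every nonzero representation
of type $(2n+2,2\kappa)$.
\end{Definition}

The central technical result is the following. It involves no norms or
condition numbers.

\begin{Theorem}[Waiting time]
\label{th:wait}
Fix a nonzero representation of type $(N,K)$, where $N\ge2$. Let $q_0,q_1,\ldots$ be
independent and uniform on $Q$, and let $\tau$ be the least $t\ge0$ such that
$q_0\cdots q_{t-1}$ detects the representation. Then
\[
 \E\tau\le D\binom{N+K}{K+2}.
\]
\end{Theorem}

\begin{Lemma}
\label{lem:complete}
Let $0<\delta<1$. A uniformly random word of length at least
$cD^2n^3\beta^2\log(D\beta/\delta)$ is complete for $(n,\kappa)$ with probability at least
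$1-\delta$.
\end{Lemma}
Both statements are proved in Appendix \ref{sect:proofs}.

\begin{proof}[Proof of Theorem \ref{th:white}]
A single-output DTLSS of dimension $2n$ is given by a vector $\theta\in\R^r$ of
matrix entries, where $r=2Dn(2n+m+1)$. Let $\Theta$ be the set of those $\theta$ with
$\nu\le2\kappa$ and a nonzero input-output map. If $f,g\in\Cl(n,\kappa)$ are distinct,
then a direct sum shows that some component of $f-g$ is realized by an element
of $\Theta$. So it suffices to show that every $\theta\in\Theta$ has a nonzero response.

Cut the switching signal into $r+1$ blocks, each of length at least
$\lfloor T/(r+1)\rfloor$. By Lemma \ref{lem:complete}, applied with $\delta/(r+1)$, all
the blocks are complete with probability at least $1-\delta$. Fix a switching signal
with this property.

Let $\theta\in\Theta$ have Markov parameters $S(\cdot)$, and choose $j$ such that
$S(\cdot)e_j$ is not identically zero. Put
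\[
 \phi=\begin{bmatrix}0&0&1\end{bmatrix},\qquad
 \hat A_q=\begin{bmatrix}1&0&0\\ B_qe_j&A_q&0\\ 0&C_q&1\end{bmatrix},\qquad
 b=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
This representation has type $(2n+2,2\kappa)$. The number $\phi\hat A_vb$ is the sum of
$S(s)e_j$ over all occurrences in $v$ of sub-words $s$ with $|s|\ge2$. It is nonzero
when $v$ is a shortest word with $S(v)e_j\ne0$. By completeness, the $i$th block
therefore contains times $k_i<t_i$ with $S(q_{k_i}\cdots q_{t_i})e_j\ne0$.

By \eqref{eq:conv}, the response of $\theta$ is $G_\theta u$, where
$u=(u_0,\ldots,u_{T-1})\in\R^{mT}$ and the matrix $G_\theta$ is polynomial in $\theta$. The
rows $t_i$ and the columns $(k_i,j)$ form a triangular sub-matrix with nonzero
diagonal. Hence $\operatorname{rank}G_\theta\ge r+1$ for all $\theta\in\Theta$. The
semialgebraic set
\[
 \{(\theta,u)\in\R^r\times\R^{mT}\mid \operatorname{rank}G_\theta\ge r+1,\ G_\theta u=0\}
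\]
has dimension at most $r+(mT-r-1)<mT$. Its projection to $\R^{mT}$ thus has
Lebesgue measure zero. Since $u$ has a density and is independent of the
switching signal, it almost surely avoids this projection.
\end{proof}

\begin{Remark}[Infinite inputs]
Almost surely, an infinite white-noise input has, for each $n$, a prefix which is
persistently exciting for $\Cl(n,Dn)$. Choosing a system of least dimension which
fits the data therefore recovers every realizable map after finitely many
steps. For these inputs, the stability assumption in the main theorem of
\cite{PB} is not needed.
\end{Remark}

\begin{Remark}[Algebraic multiplicity is essential]
Theorem \ref{th:white} fails if $\ker A_q^{\,n}$ is replaced by $\ker A_q$ in the
definition of $\nu$. Let $D=3$ and $m=p=1$. Let $A_1$ be the nilpotent shift
$e_i\mapsto e_{i+1}$, and put $A_2=A_3=A_1^T$, $B_q=e_1$ and $C_q=e_n^T$. Each kernel has
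dimension one. By the gambler's ruin formula, a white-noise input of length $T$
gives a nonzero response with probability at most $T/(2^n-1)$.
\end{Remark}

\subsection{Lower bounds on the length}
\label{sect:lower}
Say that $f$ is \emph{hidden} from an input $w$ if every term
$S^f(q_k\cdots q_t)u_k$ in \eqref{eq:conv} vanishes. The zero map belongs to
$\Cl(n,\kappa)$. So if a nonzero member of $\Cl(n,\kappa)$ is hidden from $w$, then $w$ is
not persistently exciting.

\begin{Theorem}
\label{th:lower}
Let $w$ be an input of length $T$. In each of the following cases, some nonzero
$f\in\Cl(n,\kappa)$ with an $l_1$-stable realization is hidden from $w$.
\begin{enumerate}
\item $T<\max(n+1,\,mD)$.
\item $T<d^{\ell}$ for positive integers $d\le D$ and $\ell\le n$ with $d\ell\le\kappa$.
\item $T<(n/(32h))^h$ for an integer $h$ with $1\le h\le\lceil\kappa/2\rceil$.
\end{enumerate}
\end{Theorem}

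The third case is the substantial one. It shows that a pole can cost a power of
$n$, whereas in a combination lock it costs only a constant factor. It relies on
the following construction.

\begin{Definition}[Maze]
A \emph{maze} is a finite set of states on which the letters $1$ and $2$ act as
permutations, with two distinct states $\ent$ and $\ext$ which are both fixed by
the letter $2$. Read a word over $\{1,2\}$ starting from $\ent$. The word is
\emph{winning} if its last letter is a $2$ applied at $\ext$, and no earlier $2$ is
applied at $\ent$ or $\ext$. We require every maze to have a winning word.
\end{Definition}

\begin{Lemma}
\label{lem:maze}
For every $k\ge0$ there is a random maze with at most $2^{k+3}$ states such that
each fixed word, of any length, has a winning prefix with probability at most
$2^{1-k}$.
\end{Lemma}
The proof is in Appendix \ref{sect:proofs}.

\begin{proof}[Proof of Theorem \ref{th:lower}]
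Multiplying all the $A_q$ by a small positive number makes a system $l_1$-stable.
It preserves $\nu$ and multiplies each Markov parameter by a positive number. So
we may ignore stability. We use only the first output channel and, except for
the bound $mD$, only the first input channel.

\emph{Case 1.} Let every $A_q$ be the cyclic shift $e_i\mapsto e_{i+1}$ of $\R^n$, and
let $B_q=e_1$ and $C_q=e_n^T$. Then $S^f(s)=0$ for $|s|\le n$, which settles $T<n+1$.
If $T<mD$, some mode $q'$ occurs fewer than $m$ times. Take a nonzero row $B_{q'}$
which annihilates the continuous inputs at those times. Put $B_q=0$ for $q\ne q'$,
and $A_q=C_q=1$ for all $q$.

\emph{Case 2.} Delete the letters larger than $d$ from the switching signal. Some
word $v_1\cdots v_\ell$ over $\{1,\ldots,d\}$ is not a sub-word of the result. On
$\R^\ell$, put $A_q=I$ for $q>d$. For $q\le d$, put $A_qe_i=e_{i+1}$ if $i<\ell$ and
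$q=v_{i+1}$, and $A_qe_i=0$ otherwise. Let $B_{v_1}=e_1$, let the other $B_q$ be zero,
and let $C_q=e_\ell^T$. This combination lock has $\nu=d\ell$, and its map is nonzero
and hidden from $w$.

\emph{Case 3.} We may assume that $n/h>32$. Choose $k$ with
$2^{k+3}\le n/h<2^{k+4}$, and draw independent mazes $X_1,\ldots,X_h$ from Lemma
\ref{lem:maze}. Use their disjoint union, which has at most $n$ elements, as a
basis of the state space. Let $A_1$ and $A_2$ permute this basis as the letters do,
except that
\[
 A_2\,\ent_i=0\quad(i\le h),\qquad A_2\,\ext_i=\ent_{i+1}\quad(i<h).
\]
Put $A_q=I$ for $q>2$. The matrix $A_2$ is nilpotent on the span of these $2h-1$
states and permutes the other states. Hence $\nu=2h-1\le\kappa$. Let $B_q=\ent_1$ for
all $q$, let $C_2$ read the coordinate of $\ext_h$, and let the other $C_q$ be zero.

The resulting map $f$ is nonzero, because every maze has a winning word.
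Conversely, suppose that $S^f(q_j\cdots q_t)\ne0$. Then $q_{j+1}q_{j+2}\cdots$, with the
letters larger than $2$ deleted, begins with a concatenation of winning words for
$X_1,\ldots,X_h$. A word has at most one winning prefix for a given maze. So for
fixed $j$, the mazes $X_1,\ldots,X_{i-1}$ determine where the word for $X_i$ must start.
By independence, the concatenation exists with probability at most
$2^{(1-k)h}\le(32h/n)^h$. Summing over the $T$ values of $j$ gives less than $1$. Hence
$f$ is hidden from $w$ for some choice of the mazes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $L=L(n,\kappa)$. Both upper bounds follow from Theorem \ref{th:white} with
$\delta=1/2$, because $n<\beta\le(n+1)^{\kappa+1}$ and $mD\beta\ge4$. The lower bound for fixed
$\kappa\ge1$ is case 3 of Theorem \ref{th:lower}, and for $\kappa=0$ it is trivial. Since
$L\ge mD$, it remains to show that $\beta\le L^{51}$.

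If $\kappa=0$, then $\beta=n+1\le L$.

If $1\le\kappa\le2n$, put $h=\lceil\kappa/2\rceil$, so that $h\le n$ and $2h\le\kappa+1\le3h$. Cases 1
and 2 give $L\ge2$ and $L\ge2^{\lfloor\kappa/2\rfloor}$, hence $L^2\ge2^h$. Together with
case 3 this gives $L^{17}\ge(8n/h)^h$. Therefore
\[
 \beta\le\Bigl(e\Bigl(1+\frac n{\kappa+1}\Bigr)\Bigr)^{\kappa+1}\le(8n/h)^{3h}\le L^{51}.
\]

If $\kappa>2n$, put $d=\lfloor\kappa/n\rfloor$, so that $2\le d\le D$. Case 2 with $\ell=n$ gives
$\beta\le(e(d+2))^n\le d^{4n}\le L^4$.
\end{proof}

\begin{Remark}[Feedback and resets]
The lower bounds also hold for the worst-case total length of any deterministic
strategy which uses output feedback and resets to the zero state. Run the
strategy on the zero map and concatenate its inputs into one input $w$. A map
hidden from $w$ gives the same responses as the zero map throughout.
\end{Remark}

For fixed $\kappa$, the factor $\beta^2$ in Theorem \ref{th:white} is of order
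$n^{2\kappa+2}$. The next result, proved in Appendix \ref{sect:proofs}, shows that white
noise needs length $\Omega(n^{2\kappa-1})$. So the power $2$ of $\beta$ cannot be lowered.

\begin{Theorem}
\label{th:sharp}
Let $\kappa\ge1$, and let $\ell\ge2$ be even with $\kappa(\ell+1)+1\le n$. A white-noise input of
length $T$ is persistently exciting for $\Cl(n,\kappa)$ with probability at most
$T\,(24/(\ell-1))^{2\kappa-1}$.
\end{Theorem}

\subsection{An identification algorithm}
Theorem \ref{th:white} shows that the response determines the system, but it gives
no efficient way of finding the system. A structured input provides one.

\begin{Theorem}
\label{th:alg}
From any word $z$ which is complete for $(n,\kappa)$ one can construct an input $w$ of
length at most $(mDn|z|)^c$, with all $u_t\in\{0,e_1,\ldots,e_m\}$, such that the following
holds. For every $f\in\Cl(n,\kappa)$, a minimal realization of $f$ can be computed from
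$\Out(f,w)$ with at most $(pmDn|z|)^c$ exact arithmetic operations and zero tests.
\end{Theorem}
With $z$ drawn as in Lemma \ref{lem:complete}, for fixed $\delta$, both bounds are
polynomial in $p$ and $L(n,\kappa)$.

\begin{proof}
We first show how to measure $S^f(s)e_j$ starting from an unknown state $x$. Write
$s=s'q$. Apply the switching word $s$ for $2n+1$ periods, numbered $0,\ldots,2n$. Let
the continuous input be zero, except for the value $e_j$ at the first step of the
last period. The last output of period $i$ is $\eta_i=C_qA_{s'}A_s^{\,i}x$ for $i<2n$, and
it is $\eta_{2n}+S^f(s)e_j$ for $i=2n$.

By the Cayley--Hamilton theorem, each component of $(\eta_i)$ satisfies a monic
linear recurrence of order $n$. Solve linear equations to find any such
recurrence which fits its first $2n$ terms, and use it to continue them. The
continuation is correct, since its difference from the true sequence satisfies a
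monic recurrence of order $2n$ and starts with $2n$ zeros. This yields $\eta_{2n}$, and
hence $S^f(s)e_j$.

Let $F$ be the set of sub-words of $z$. Let $w$ be the concatenation of these
experiments for all $j$ and all words $s=q'vav'q$ with $q,q'\in Q$, $v,v'\in F$ and
$a\in Q\cup\{\epsilon\}$.

Take a minimal realization of $f$. Let $\mathcal R$ have the block columns $A_vB_{q'}$,
and let $\mathcal O$ have the block rows $C_qA_{v'}$, for $v,v'\in F$ and $q,q'\in Q$.
Suppose that $\phi\mathcal R=0$ for a row $\phi\ne0$. By span-reachability, some
representation $(\phi,\{A_q\},B_{q'}e_j)$ is nonzero. It has type $(n,\kappa)$ by Lemma
\ref{lem:sub}, and $z$ does not detect it. This contradicts completeness. Thus
$\mathcal R$ has full row rank. In the same way, observability shows that $\mathcal O$
has full column rank.

We finish with the Ho--Kalman procedure, as in \cite{PBS}. The response to $w$
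gives the matrices $H_a=\mathcal OA_a\mathcal R$. Compute a rank factorization
$H_\epsilon=H'H''$. Then $H'=\mathcal OP^{-1}$ and $H''=P\mathcal R$ for some invertible $P$. With
Moore--Penrose inverses, $(H')^+H_q(H'')^+=PA_qP^{-1}$. The matrices $PB_q$ and
$C_qP^{-1}$ are the blocks of $H''$ and $H'$ with $v=\epsilon$ and $v'=\epsilon$. The stated
bounds follow from $|F|\le|z|^2+1$.
\end{proof}

\section{Conclusions}
The dimension and the number of poles at the origin, together with $D$ and $m$,
determine the length of the shortest universal persistently exciting input up to
a polynomial. White noise is optimal in this sense. It remains open whether a
designed input can improve on the exponent $2\kappa$ of white noise. We have also not
given a deterministic construction of short complete words.

All the results concern exact data. A small perturbation makes a combination
lock reversible while leaving it almost silent, so a theory with noise will also
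have to account for nearly singular modes.

\appendix
\section{Technical proofs}
\label{sect:proofs}
The proof of Theorem \ref{th:wait} uses two lemmas. For a complete flag
$0=V_0\subset V_1\subset\cdots\subset V_N=\R^N$ and a subspace $W$, put
\[
 J(W)=\{j\in\{1,\ldots,N\}\mid W\cap V_j\ne W\cap V_{j-1}\}.
\]
Then $\dim(W\cap V_k)$ is the number of elements of $J(W)$ which are at most $k$.

\begin{Lemma}
\label{lem:flag}
Let $H$ be a proper subspace of $\R^N$, and let $\mu$ be a finite measure supported on
finitely many points of $H\setminus\{0\}$. There are a complete flag $(V_k)$ and numbers
$\lambda_1\ge\cdots\ge\lambda_N=0$ with the following properties.
\begin{enumerate}
\item For every subspace $W$, we have $\mu(W)\le\sum_{j\in J(W)}\lambda_j$. Equality holds
for $W=\R^N$.
\item If $\lambda_k>\lambda_{k+1}$, then $V_k\subseteq H$ and $\mu(V_k)=\lambda_1+\cdots+\lambda_k$.
\end{enumerate}
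\end{Lemma}
\begin{proof}
Put $U_0=0$. As long as $U_{i-1}\ne\R^N$, choose a subspace $U_i\supsetneq U_{i-1}$ which
maximizes the slope
\[
 \rho_i=\frac{\mu(U_i)-\mu(U_{i-1})}{\dim U_i-\dim U_{i-1}} .
\]
The maximum exists because $\mu$ takes finitely many values. The space $U_{i+1}$ is a
competitor at step $i$, and its slope there is a weighted mean of $\rho_i$ and
$\rho_{i+1}$. Hence $\rho_i\ge\rho_{i+1}\ge0$.

If $\rho_i>0$, then $U_i\subseteq H$. Indeed, $U_{i-1}\subseteq H$ by induction, and $U_i\cap H$ has the
same mass as $U_i$. If it were smaller than $U_i$, it would have a larger slope. In
particular, the last slope is zero.

Refine $(U_i)$ to a complete flag, and put $\lambda_k=\rho_i$ for
$\dim U_{i-1}<k\le\dim U_i$. Then $\mu(U_i)=\sum_{j\le\dim U_i}\lambda_j$. This gives property 2
and the equality in property 1. For any subspace $W$, the choice of $U_i$ gives
\begin{align*}
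 \mu(W\cap U_i)-\mu(W\cap U_{i-1})
 &\le\mu\bigl((W\cap U_i)+U_{i-1}\bigr)-\mu(U_{i-1})\\
 &\le\rho_i\bigl(\dim(W\cap U_i)-\dim(W\cap U_{i-1})\bigr).
\end{align*}
Summing over $i$ proves the inequality in property 1.
\end{proof}

The second lemma is the place where algebraic multiplicity enters.

\begin{Lemma}
\label{lem:pre}
Let $A$ be an $N\times N$ matrix and let $Z=\ker A^N$. For all subspaces $V$ and $V'$,
\[
 \dim(A^{-1}V\cap V')\le\dim V+\dim(Z\cap V')-\dim(Z\cap V).
\]
\end{Lemma}
\begin{proof}
The matrix $A$ induces a linear map from $A^{-1}V\cap V'$ to $V/(Z\cap V)$. Since
$A^{-1}Z=Z$, the kernel of this map lies in $Z\cap V'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:wait}]
If $\phi b\ne0$, then $\tau=0$. So let $\phi b=0$. Factor out the largest invariant subspace
contained in $\ker\phi$. This preserves all the numbers $\phi A_vb$, and by Lemma
\ref{lem:sub} it does not increase $\nu$. The quotient has dimension at least $2$,
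since there $\phi\ne0$, $b\ne0$ and $\phi b=0$. The claimed bound is nondecreasing in $N$ and
$K$. We may therefore assume that the dimension is $N$, that $\nu=K$, and that
\emph{$\ker\phi$ contains no nonzero invariant subspace}.

\emph{Step 1: the occupation measure.}
Put $x_0=b$. Let $x_{t+1}=A_{q_t}x_t$ if this vector is nonzero, and let $x_{t+1}=b$
otherwise. Then $x_t=A_vb$ for a sub-word $v$ of $q_0\cdots q_{t-1}$. Fix $T\ge1$. Let $\sigma$
be the smaller of $T$ and the first time $t$ with $\phi x_t\ne0$, so that
$\min(\tau,T)\le\sigma$. Define
\[
 \mu(X)=\E\sum_{t<\sigma}\chi(x_t\in X),\qquad X\subseteq\R^N .
\]
This measure has total mass $\E\sigma$ and finite support in $\ker\phi\setminus\{0\}$.

Let $V$ be a subspace. Since $0\in V$, the event $x_{t+1}\in V$ implies $A_{q_t}x_t\in V$.
Hence
\[
 \sum_{t<\sigma}\chi(x_t\in V)\le1+\sum_{t<\sigma}\chi(x_t\in A_{q_t}^{-1}V).
\]
The vector $x_t$ and the event $t<\sigma$ depend only on $q_0,\ldots,q_{t-1}$. Taking
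expectations, we obtain
\begin{equation}
\label{eq:balance}
 D\mu(V)\le D+\sum_{q\in Q}\mu(A_q^{-1}V).
\end{equation}

\emph{Step 2: the mass of a preimage.}
Apply Lemma \ref{lem:flag} to $\mu$, with $H=\ker\phi$. Put $Z_q=\ker A_q^N$ and
$\Delta_j=\lambda_j-\lambda_{j+1}\ge0$. Fix $k$ with $\Delta_k>0$, and put $V=V_k$. Summation by
parts turns the two properties of Lemma \ref{lem:flag} into
\[
 \mu(A_q^{-1}V)\le\sum_{j=1}^{N-1}\Delta_j\dim(A_q^{-1}V\cap V_j),\qquad
 \mu(V)=\sum_{j=1}^{N-1}\Delta_j\min(j,k).
\]
We bound the dimensions as follows, using Lemma \ref{lem:pre} in the last case:
\[
 \dim(A_q^{-1}V\cap V_j)\le
 \begin{cases}
 j & \text{if } j<k,\\
 k-\chi(A_qV\not\subseteq V) & \text{if } j=k,\\
 k+\dim(Z_q\cap V_j)-\dim(Z_q\cap V_k) & \text{if } j>k.
 \end{cases}
\]
Summing by parts once more gives
\begin{equation}
\label{eq:preimage}
 \mu(A_q^{-1}V)\le\mu(V)-\Delta_k\,\chi(A_qV\not\subseteq V)
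 +\sum_{j\in J(Z_q),\ j>k}\lambda_j .
\end{equation}

\emph{Step 3: the difference inequality.}
Let $\nu_j$ be the number of modes $q$ with $j\in J(Z_q)$. Then $\sum_j\nu_j=K$. The space
$V$ is nonzero and lies in $\ker\phi$, so $A_qV\not\subseteq V$ for at least one $q$. Sum
\eqref{eq:preimage} over $q$ and compare with \eqref{eq:balance}. The result is
\begin{equation}
\label{eq:rec}
 \lambda_k\le\lambda_{k+1}+D+\sum_{j>k}\nu_j\lambda_j .
\end{equation}
This is trivially true when $\Delta_k=0$, so it holds for all $1\le k<N$.

\emph{Step 4: Pascal's rule.}
Start with the pair of numbers $(\alpha,\gamma)=(0,1)$. In rounds $k=N,N-1,\ldots,2$, first
perform the operation $\gamma\leftarrow\gamma+\alpha$ exactly $\nu_k$ times, and then perform
$\alpha\leftarrow\alpha+\gamma$ once. By \eqref{eq:rec} and induction, after round $k$ we have
\[
 D+\sum_{j\ge k}\nu_j\lambda_j\le D\gamma,\qquad \lambda_{k-1}\le D\alpha .
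\]
After $a$ operations on $\alpha$ and $g$ operations on $\gamma$, in any order,
\[
 \alpha\le\binom{a+g}{g+1},\qquad \gamma\le\binom{a+g}{g}.
\]
Indeed, this holds at the start. The two bounds add up to $\binom{a+g+1}{g+1}$, which
is the new bound for whichever variable is updated. The bound for the other
variable does not decrease. Since $g\le K$, we get $\lambda_{N-a}\le D\binom{a+K}{K+1}$.
Therefore
\[
 \E\min(\tau,T)\le\E\sigma=\sum_{k=1}^{N}\lambda_k
 \le D\sum_{a=1}^{N-1}\binom{a+K}{K+1}=D\binom{N+K}{K+2}.
\]
Letting $T\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
We use two known results.
\begin{itemize}
\item Given $s$ real polynomials of degree at most $d$ in $r$ variables, record at
each point of $\R^r$ which of them vanish. At most $\binom{sd+r}{r}\le(sd+1)^r$
patterns occur \cite{RBG}.
\item Let $\mathcal F$ be a family of events in a finite probability space, each of
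probability greater than $1/2$, and let $M\ge16$. Suppose that $\mathcal F$ cuts out at
most $\Pi$ subsets from any $2M$ points. Then the probability that some member of
$\mathcal F$ contains none of $M$ independent samples is at most $2\Pi\,2^{-M/4}$
\cite{BEHW}.
\end{itemize}
Put $N=2n+2$ and $K=2\kappa$. By Vandermonde's identity and the log-concavity of
binomial coefficients,
\[
 \binom{N+K}{K+2}=\sum_{j=0}^{2n}\binom{n+\kappa+1}{j}\binom{n+\kappa+1}{2n-j}
 \le(2n+1)\beta^2 .
\]
Let $T_1=2D(2n+1)\beta^2$. With each nonzero representation of type $(N,K)$ associate
the set of words in $Q^{T_1}$ which detect it, and let $\mathcal F$ be the family of these
sets. Each has probability greater than $1/2$, by Theorem \ref{th:wait} and Markov's
inequality.

After padding to dimension $N$, a representation has $r=DN^2+2N$ entries. Any $2M$
words of length $T_1$ have at most $2MT_1^2$ sub-words $v$ in total. Which of these
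words detect a representation depends only on which of the polynomials $\phi A_vb$
vanish. Their degrees are at most $T_1+2$, so we may take $\Pi=(5MT_1^3)^r$. Then
$2\Pi\,2^{-M/4}\le\delta$ for $M=\lceil cr\log(rT_1/\delta)\rceil$. Thus a concatenation of $M$
independent random words of length $T_1$ is complete with probability at least
$1-\delta$. Its length is at most $cD^2n^3\beta^2\log(D\beta/\delta)$, and any extension of a
complete word is complete.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:maze}]
For $k=0$, take the two states $\ent$ and $\ext$ and let the letter $1$ exchange them.
For $k\ge1$, let $X$ be the random maze of level $k-1$, and put $j=k+1$. Form $Y$ by
adding states $g_1,\ldots,g_j$ to $X$. The letter $1$ fixes each $g_i$. The letter $2$ no
longer fixes $\ext$, but acts by the cycle $\ext\to g_1\to\cdots\to g_j\to\ext$.

Choose $\xi$ uniformly from $\mathbb F_2^j\setminus\{0\}$, independently of $X$. The new maze is
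$X'=Y\times\mathbb F_2$. The letters act on the first coordinate as in $Y$. The second
coordinate changes only when the letter $1$ is applied at some $g_i$, and then $\xi_i$
is added to it. The entrance of $X'$ is $(\ent,0)$ and its exit is $(\ent,1)$. Both
letters permute $X'$, and the letter $2$ fixes these two states.

Next we check that $X'$ has a winning word. Choose $i$ with $\xi_i=1$. Since $X$ has a
winning word, $g_i$ can be reached from $\ent$ in $Y$. Since the letters are
permutations, $\ent$ can also be reached from $g_i$. Take a shortest path from $\ent$ to
$g_i$, then the letter $1$, then a shortest path back, and finally the letter $2$.
Shortest paths use no loops, so this word is winning.

Now fix a word and condition on $X$. Follow the word in $Y$ from $\ent$ until the letter
$2$ is first applied at $\ent$. If this never happens, the word has no winning prefix
for $X'$. Otherwise, let $\eta_i$ be the parity of the number of times the letter $1$ was
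applied at $g_i$. The vector $\eta$ does not depend on $\xi$, and the word has a winning
prefix for $X'$ if and only if $\sum_i\xi_i\eta_i=1$.

This requires $\eta\ne0$. The new states can be entered only by applying $2$ at $\ext$,
so $\eta\ne0$ implies that the word has a winning prefix for $X$. For a given $\eta\ne0$,
the equation holds with probability $2^{j-1}/(2^j-1)$. By induction, the probability
of a winning prefix at level $k$ is at most
\[
 2^{-k}\prod_{j=2}^{k+1}(1-2^{-j})^{-1}\le2^{1-k}.
\]
The number of states satisfies $n_0=2$ and $n_k=2(n_{k-1}+k+1)$. Hence
$n_k=2^{k+3}-2k-6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Take a basis consisting of states $0,1,\ldots,\kappa\ell$ and $g_0,\ldots,g_{\kappa-1}$. The matrix
$A_2$ fixes the state $0$, exchanges $2i-1$ and $2i$, and annihilates every $g_j$. The
matrix $A_1$ exchanges $2i$ and $2i+1$, with two exceptions. On each \emph{triangle}
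$\{j\ell,g_j,j\ell+1\}$, where $j<\kappa$, it acts by the cycle $j\ell\to g_j\to j\ell+1\to j\ell$. It
multiplies the last state $\kappa\ell$ by a sign $\pm1$. Put $A_q=I$ for $q>2$. In all modes,
let the first input channel feed the state $0$ and let the first output channel read
it, the other channels being zero. Then $\nu=\kappa$.

The two signs give maps $f_+,f_-\in\Cl(n,\kappa)$. They are distinct, as is seen by
travelling from $0$ to $\kappa\ell$, applying the letter $1$, and returning. Their responses
can differ only if, for one of the $T$ starting times, a particle released at $0$
reaches $\kappa\ell$ and returns to $0$ without being annihilated. We may ignore the letters
larger than $2$.

From any state of a triangle, the particle is annihilated within three letters
with probability at least $1/8$. So, from any starting point, the expected number of
times at which it is in a given triangle is at most $3\cdot8=24$. Between $j\ell+1$ and
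$(j+1)\ell$ it performs a simple random walk. Each departure from a triangle therefore
crosses the adjacent segment before returning with probability $1/(\ell-1)$.
Consequently, a particle in a triangle ever crosses a specified adjacent segment
with probability at most $24/(\ell-1)$.

The round trip needs $\kappa$ such crossings to the right, followed by $\kappa-1$ to the left.
The strong Markov property and a union bound over the starting times complete the
proof.
\end{proof}

\end{document}
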